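# The Price of Concealing a Row Space in Private Matrix-Product Retrieval: Large-Field Linear Capacity and a Low-Codimension Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user retrieves $\mathbf A^\top\mathbf B^{(\theta)}$ from $L$ files in $\mathbb F_q^{m\times m}$, replicated at $N$ servers, and hides both $\theta$ and the rank-$k$ operand $\mathbf A$ from any $T$ servers. The possible row spaces of $\mathbf A^\top$ span a public join of dimension $r$. We ask whether, for the same $k$ and $r$, an arbitrary row space costs more to conceal than a selection of coordinates. We fix $k,r$ and let $m\to\infty$. Our lower bounds assume a uniform library independent of $\mathbf A$, and a row space uniform in its class.

With $\rho=T/N$, we construct over every field a linear protocol for arbitrary row spaces whose download per column is
$$\frac{k(1-\sigma^L)}{1-\rho},\qquad \sigma=\rho\Big(1+\frac{1-\rho}{\rho k}\Big)^{-(r-k)}.$$
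No linear protocol improves on this by more than $1/(\rho(1-\rho)(q-1))$, which determines the linear capacity as $q\to\infty$. For $2\le k<r\le 2k$, the formula strictly exceeds the optimal cost for coordinate selections, which we also determine. For arbitrary protocols over any field, as $(r-k)/k\to0$, concealment adds $(1+o(1))L\rho^{L-1}(r-k)$ to the cost with a published row space. This is asymptotically $N/T$ times what it adds for coordinate selections. The proof uses an entropic form of the finite-field Nikodym bound.

## I. Introduction

In secure matrix multiplication a user hides an operand from the servers [2]. In private information retrieval (PIR) the user hides a file index [3]. Aliasgari and Nejatbakhsh [1] study a problem with both secrets, in which a user holding a rank-$k$ matrix $\mathbf A$ wants $\mathbf A^\top\mathbf B^{(\theta)}$.

For a uniform library, their results give a cost of $k/C_{\rm PIR}$ symbols per column when the row space of $\mathbf A^\top$ is published. Here $C_{\rm PIR}$ is the colluding PIR capacity. When decoding is exact and the row space is concealed from an observer of the full transcript, the cost is at least $r/C_{\rm PIR}$, where $r$ is the dimension of the *join* of all possible row spaces. They leave concealment from $T$ servers open.

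*Both bounds depend on the family of row spaces only through $k$ and $r$.* They do not distinguish an operand that selects $k$ of $r$ rows from one that forms $k$ arbitrary combinations of those rows. We ask whether the optimal download does.

### A. This Work and Main Results

For rank one, one file and noncolluding servers it does not: Sun and Jafar [4] showed that hiding one linear combination costs the same as hiding one message. We show that this equality fails at higher rank, and we quantify the failure.

Suppose a coalition's answers disclose something about the desired rows. If the desired subspace looks uniformly random to the coalition, the same must hold for most neighboring subspaces. These come in pencils, and the linear dependence within a pencil forces the answers to carry additional undesired data. Coordinate subspaces do not fill pencils.

*Scope.* The dimensions $k$ and $r$ are fixed as $m\to\infty$, and any limit in $k$, $r$ or $q$ is taken afterwards. Achievability holds for every innovation law in the model of [1]. The converses assume uniform innovations; Remark 1 gives a version for correlated libraries. For nonlinear protocols and arbitrary row spaces, we determine only the leading term of the cost of concealment at small $(r-k)/k$.

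### B. Main Contributions

1. **Linear capacity for arbitrary row spaces.** An exterior-algebra protocol attains the formula in the abstract (Theorem 4). A converse for all linear protocols matches it up to an additive $O(1/q)$ term that does not depend on $k$, $r$ or $L$ (Theorem 6).
2. **A converse for arbitrary protocols.** As $(r-k)/k\to0$, the same protocol attains the optimal extra download to first order, over every field and with no linearity assumption (Theorem 10).
3. **Separation from coordinate selection.** We determine the optimal download for selectors when $r\le2k$ (Theorem 3). This separates the two classes for linear protocols over large fields when $2\le k<r\le 2k$ (Corollary 7), and for all protocols at small $(r-k)/k$ (Corollary 11).

### C. Relationship to Prior Work

For $L=1$, coordinate selection is multi-message PIR. Its capacity for $r\le 2k$ is due to Banawan and Ulukus [6] and, with collusion, to Zhang and Ge [7]; see also [8]. Theorem 3 adds the private file index and serves as our benchmark.

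For $L=T=1$, concealing an arbitrary row space is the multi-message private computation problem of Gholami et al. [5], with every linear function as a candidate. They characterize its capacity within a factor of two. Their example with $(N,k,r)=(2,2,3)$ and five candidate functions costs $46/17$ per column. Ours costs $8/3$ for any list of candidates. Private linear transformation [9] protects the support of the demand, which is a different requirement. We know of no earlier converse that separates multi-message private computation from multi-message PIR.

Several ingredients come from elsewhere.

- Signed sums of exterior-algebra type, and the compression of redundant answers, appear in [4], [5].
- The sum structure across files and the peeling of files follow [3].
- Lemma 5 is an averaged finite-field form of an argument of Flanders [10].
- Lemma 8 combines the multiplicity method of [11] with the tensor-power passage to entropy used by Green and Ruzsa [12].
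- Lemma 9 uses conditional copies as in [13], and a sum-difference estimate in the style of [14].

**Organization.** Section II states the model. Section III develops two tools and treats coordinate selection. Section IV contains the main results. Section V gives examples and limitations, and Section VI concludes. The appendices contain the constructions and the proof of the Nikodym inequality.

## II. Problem Formulation

### A. Notation

Entropies and $\log$ are in base $q$. Fix $1\le T<N$ (written $P_c$ in [1]), $L\ge1$ and $1\le k\le r$. Put
$$\rho=\frac TN,\qquad c=r-k,\qquad t=\frac{1-\rho}{\rho k},$$
so that $1+kt=1/\rho$ and $k+1/t=k/(1-\rho)$. Define
$$\mathsf d(x)=\frac{k(1-x^L)}{1-\rho},\qquad \sigma=\rho(1+t)^{-c},\qquad \sigma_{\rm sel}=\rho\Big(1-\frac{(1-\rho)c}{k}\Big).$$
For subspaces, write $\dim(S\mid S')=\dim(S+S')-\dim S'$.

### B. Data Model

Every server stores $\mathbf B^{(\ell)}=\mathbf A+\mathbf N^{(\ell)}\in\mathbb F_q^{m\times m}$ for $\ell\in[L]$. The innovations $\mathbf N^{(\ell)}$ have i.i.d. entries. The operand, the innovations, the uniform index $\theta\in[L]$ and the user's seed $\mathcal R$ are mutually independent.

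Let the rows of the public matrix $G\in\mathbb F_q^{r\times m}$ be a basis of the join, and let $V=\mathbb F_q^r$. The row space of $\mathbf A^\top$ is $\{uG:u\in U\}$ for a $k$-dimensional subspace $U\subseteq V$. We compare two classes:

- In the **selector class**, $U$ ranges over the coordinate $k$-subspaces of $V$.
- In the **Grassmannian class**, $U$ ranges over all $k$-subspaces of $V$.

Write $X^{(\ell)}=G\mathbf B^{(\ell)}$, $X^{(\ell)}_v=vX^{(\ell)}$ and $X_F^{(\ell)}=(X_v^{(\ell)})_{v\in F}$. Given $\mathbf A$, the desired product and $X_U^{(\theta)}$ determine each other.

**Assumption 1 (For the converses).** The innovations are uniform, and $U$ is uniform in its class.

### C. System Model, Privacy and Security

Server $s$ receives a query $Q_s$, which is a function of $(\theta,\mathbf A,\mathcal R)$. It returns $Y_s$, a function of $Q_s$ and the library. Put $Y=(Y_1,\dots,Y_N)$. A protocol is *linear* if, for every query, the answer is an $\mathbb F_q$-linear function of the library.

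A sequence of protocols is *admissible* if the error probability tends to zero and, for all $|\mathcal T|\le T$,
$$I(\theta;Q_{\mathcal T},Y_{\mathcal T},\mathbf B^{(1:L)}\mid\mathbf A)=0,\qquad I(\mathbf A;Q_{\mathcal T},Y_{\mathcal T}\mid\mathbf B^{(1:L)})=0.\tag{1}$$
These are the index-privacy and conditioned-security requirements of [1].

The download is $D=\sum_sH(Y_s)$. Let $d_{\rm sel}$ and $d_{\rm Gr}$ be the infima of $\limsup_m D/m$ over admissible sequences for the two classes. Let $d_{\rm Gr}^{\rm lin}$ be the second infimum restricted to linear protocols. The published benchmark is $d_{\rm pub}=k/C_{\rm PIR}=\mathsf d(\rho)$.

## III. The Coordinate-Selection Base Case

### A. Tools: Coalition Invariance and Aligned Templates

The following conventions apply in every converse. Complete $G$ to an invertible matrix, and let $\bar X$ collect the products of the added rows with the files. Let $\mathcal T$ be an independent, uniformly random $T$-subset of $[N]$. We will also draw auxiliary vectors and subspaces of $V$, using only $U$, $\theta$ and fresh randomness.

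Let $\Omega$ consist of these auxiliary objects and $(\mathbf A,\theta,\mathcal R,\bar X,\mathcal T)$. Under Assumption 1, $X^{(1:L)}$ is uniform and independent of $\Omega$. **All entropies in the converse proofs are conditioned on $\Omega$.** The subscript in $H_\ell$ means that $\theta=\ell$.

**Lemma 1 (Basic facts).** Under Assumption 1, every admissible protocol satisfies the following.

- (a) An entropy involving only $Y_{\mathcal T}$ and rows $X_v^{(\ell)}$ depends on the vectors $v$ only through their joint law. It does not depend on $\theta$, or on how those vectors are coupled to $U$.
- (b) $H_\ell(Y_{\mathcal T}\mid Z)\ge\rho H_\ell(Y\mid Z)$ whenever $Z$ is generated without reference to $\mathcal T$.
- (c) $H_\ell(X_U^{(\ell)}\mid Y)\le\varepsilon$ for all $\ell$, where $\varepsilon=o(m)$.
- (d) $D\ge\sum_sH_1(Y_s)\ge H_1(Y)$.

*Proof.* The library is independent of $(\mathbf A,\theta,\mathcal R)$, so (1) makes the queries of any coalition independent of $(\mathbf A,\theta)$. An entropy as in (a) is the expectation of a function of $(\mathcal T,Q_{\mathcal T},\bar X)$ and the vectors. These two groups are independent, and the law of the first does not depend on $\theta$. This proves (a).

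The same argument for single servers, together with conditioning and subadditivity, proves (d). Part (b) is Shearer's inequality [15], since each server lies in $\mathcal T$ with probability $\rho$. Part (c) is Fano's inequality on an alphabet of size $q^{km}$. ∎

For the constructions, extend scalars to the algebraic closure $\bar{\mathbb F}$ of $\mathbb F_q$. Call a subspace of an $N$-fold product *spread* if it contains no nonzero vector supported on at most $T$ components.

**Definition 1 (Aligned template).** A *template* is a linear map $\partial:\Sigma\to V\otimes\mathcal E$ of finite-dimensional spaces. We also apply it componentwise to $\Sigma^N$. It is *$(n,\iota)$-aligned for $U$* if there are a spread subspace $R\subseteq\mathcal E^N$ and a linear map $P:\mathcal E^N\to\bar{\mathbb F}^n$ vanishing on $R$ such that the induced maps
$$\Phi=(1\otimes P)\partial:\Sigma^N\to V\otimes\bar{\mathbb F}^n,\qquad \Psi:\Sigma^N\to(V/U)\otimes(\mathcal E^N/R)$$
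satisfy:

- (A1) $\Phi(\ker\Psi)=U\otimes\bar{\mathbb F}^n$.
- (A2) $\Psi$ has rank $\iota$, and the induced map $\Sigma\to(V/U)\otimes\mathcal E$ has rank $\iota/T$.

Here $\Sigma$ indexes one server's answer symbols, and a query assigns column combinations to $\mathcal E$. The number $\iota$ counts the undesired dimensions in all answers together.

**Lemma 2 (From templates to protocols).** Suppose one template is $(n,\iota)$-aligned for every $U$ in a class, and $t\iota\le n$. Then, for every innovation law, there is an admissible linear protocol for that class with
$$D\le m\,\mathsf d\big(\rho(1-t\iota/n)\big)+O(1).$$

The proof is in Appendix A.

### B. Optimal Download for Selectors

**Theorem 3 (Selector class).** Under Assumption 1, if $r\le2k$, then $d_{\rm sel}=\mathsf d(\sigma_{\rm sel})$. A linear protocol attains this value.

*Proof. Achievability.* Take $\Sigma=\mathcal E=V$ and $\partial e_a=e_a\otimes e_a$. Let $\mathcal C$ be an $[N,N-T,T+1]$ MDS code, and let $R=\bigoplus_{e_a\notin U}e_a\otimes\mathcal C$. Let $P$ send $e_a$ in component $s$ to the $s$th unit vector of $\bar{\mathbb F}^N$ if $e_a\in U$, and to zero otherwise. Then $\ker\Psi=U^N\oplus R$, and the template is $(N,Tc)$-aligned. Apply Lemma 2.

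*Converse.* Let $f_\ell(j)=H(Y_{\mathcal T}\mid X^{(<\ell)},X_F^{(\ell)})$, where $F$ is a uniform coordinate subspace of dimension $j$. For a uniform further coordinate vector $v$,
$$f_\ell(j)-f_\ell(j+1)=m-H(X_v^{(\ell)}\mid Y_{\mathcal T},X^{(<\ell)},X_F^{(\ell)}).$$
This is nondecreasing in $j$, so $\psi_\ell=m/t-f_\ell$ is convex.

For $j\le c$, draw $F$ with $F\cap U=0$. Lemma 1 gives $f_\ell(j)\ge\rho(km-\varepsilon+f_\ell(j+k))$, and hence $\psi_\ell(j)\le\rho\psi_\ell(j+k)+\varepsilon$. Since $k=\frac ck\,c+(1-\frac ck)r$, convexity gives
$$\psi_\ell(k)\le\frac ck\psi_\ell(c)+\Big(1-\frac ck\Big)\psi_\ell(r)\le\frac{\sigma_{\rm sel}}\rho\psi_\ell(r)+\varepsilon.$$

Also $\psi_\ell(r)=\psi_{\ell+1}(0)\le\rho\psi_{\ell+1}(k)+\varepsilon$ for $\ell<L$, and $\psi_L(r)=m/t$. Therefore $\psi_1(k)\le\sigma_{\rm sel}^L\,km/(1-\rho)+o(m)$. Finally,
$$D\ge km-\varepsilon+f_1(k)\ge m\,\mathsf d(\sigma_{\rm sel})-o(m).\qquad∎$$

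## IV. Arbitrary Row Spaces

### A. Achievability

**Theorem 4 (Exterior-algebra protocol).** For every $q$ and every innovation law, the Grassmannian class has an admissible zero-error linear protocol with $D\le m\,\mathsf d(\sigma)+O(1)$.

*Proof sketch.* The full proof is in Appendix B. The template is a sum of the natural maps $\Lambda^{j+1}V\to V\otimes\Lambda^jV$, with multiplicities proportional to $t^j$. It is defined without reference to $U$. Modulo any $U$, it splits into copies of the same maps for $V/U$. We align these copies across servers and obtain $t\iota/n=1-(1+t)^{-c}$. Lemma 2 then gives the stated cost. ∎

### B. The Converse for Linear Protocols

Let $W=\mathbb F_q^m$, and let $S$ be a subspace of a vector space containing $V\otimes W$. For subspaces $F\subset F^+$ of $V$ whose dimensions differ by one, define
$$E_S(F,F^+)=\{w\in W: v\otimes w\in S+F\otimes W\},\qquad v\in F^+\setminus F.$$
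The choice of $v$ does not matter. These are the column combinations of the next row that $S$ reveals once the rows in $F$ are known.

**Lemma 5 (Pencil inequality).** Let $F^-\subset F^+$ have dimensions differing by two, and let $F$ be uniform among the $q+1$ intermediate subspaces. Put $E_F^-=E_S(F^-,F)$ and $E_F^+=E_S(F,F^+)$. Then
$$\mathbb E\dim(E_F^-\mid E_F^+)\le\frac{\mathbb E[\dim E_F^+-\dim E_F^-]}{q-1}.$$

*Proof.* If $F'\ne F$, every vector of $F\setminus F^-$ lies in $F^+\setminus F'$. Hence $E_F^-\subseteq E_{F'}^+$. Let $E_*=\bigcap_FE_F^+$, and write $E_F^-=(E_F^-\cap E_F^+)\oplus M_F$. The first summand lies in $E_*$.

Suppose $\sum_Fw_F\in E_*$ with $w_F\in M_F$. Then each $w_F$ lies in $E_F^+$, so it is zero. The spaces $M_F$ are therefore independent modulo $E_*$, and
$$\dim E_F^+-\dim E_F^-\ge\sum_{F'\ne F}\dim M_{F'}-\dim M_F.$$
Summing over $F$ makes the right side $(q-1)\sum_F\dim M_F$. Since $\dim M_F=\dim(E_F^-\mid E_F^+)$, the claim follows. ∎

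**Theorem 6 (Linear converse).** Under Assumption 1,
$$\mathsf d(\sigma)-\frac1{\rho(1-\rho)(q-1)}\le d_{\rm Gr}^{\rm lin}\le\mathsf d(\sigma).$$

*Proof.* The upper bound is Theorem 4.

For the lower bound, fix $\theta=\ell$ and condition on $X^{(<\ell)}$. Each answer is then equivalent to a space $S_s$ of linear forms in the remaining files. Identify the forms in file $\ell$ with $V\otimes W$. Put $S=\sum_sS_s$ and $S_{\mathcal T}=\sum_{s\in\mathcal T}S_s$.

Draw a basis $b_1,\dots,b_r$ of $V$ uniformly, subject to its first $k$ vectors spanning $U$. Unconditionally, it is a uniform basis. Let $F_j=\langle b_1,\dots,b_j\rangle$ and
$$J(j)=\mathbb E\dim(S\mid F_j\otimes W),\qquad e(j)=\mathbb E\dim E_{S_{\mathcal T}}(F_j,F_{j+1}).$$
By Lemmas 1(a) and 5, the increments $\delta_j=e(j)-e(j-1)$ are nonnegative. Their sum is at most $m$.

*Step 1 (Reveal only some columns of the desired rows).* Fix $k\le j<r$, and set
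$$E=E_S(F_j,F_{j+1}),\qquad \mathcal Z=U\otimes E+\langle b_{k+1},\dots,b_j\rangle\otimes W.$$
Then $\mathbb E\dim E=J(j)-J(j+1)$. Since $\mathcal Z\subseteq F_j\otimes W$, every space $S'$ satisfies
$$\dim(S'\mid\mathcal Z)=\dim(S'\mid F_j\otimes W)+\dim\big(S'\cap(F_j\otimes W)\mid\mathcal Z\big).\tag{2}$$
Lemma 1(c) gives $\mathbb E\dim(U\otimes W\mid S)\le\varepsilon$. Hence
$$\mathbb E\dim(S\mid\mathcal Z)\ge J(j)+k\big(m-J(j)+J(j+1)\big)-\varepsilon.\tag{3}$$

*Step 2 (The withheld columns barely affect a coalition).* For $i\le k$, let $F_j^i$ be spanned by $b_1,\dots,b_j$ with $b_i$ omitted. The $b_i$-coefficient of any element of $S_{\mathcal T}\cap(F_j\otimes W)$ lies in $E_{S_{\mathcal T}}(F_j^i,F_j)$. Also $E\supseteq E_{S_{\mathcal T}}(F_j,F_{j+1})$. For $S'=S_{\mathcal T}$, the last term of (2) is therefore at most
$$\sum_{i=1}^k\dim\big(E_{S_{\mathcal T}}(F_j^i,F_j)\mid E_{S_{\mathcal T}}(F_j,F_{j+1})\big).$$
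Each flag $(F_j^i,F_j,F_{j+1})$ is uniform and independent of $S_{\mathcal T}$. Lemma 5 and the inclusion $S_{\mathcal T}\subseteq S$ give
$$\mathbb E\dim(S_{\mathcal T}\mid\mathcal Z)\le J(j)+\frac{k\delta_j}{q-1}.\tag{4}$$

*Step 3 (Recursion within a file).* The space $\mathcal Z$ does not depend on $\mathcal T$. By Lemma 1(b), the left side of (4) is at least $\rho$ times the left side of (3). Dividing by $\rho k$ and rearranging gives
$$(1+t)\Big(\frac mt-J(j)\Big)\le\frac mt-J(j+1)+\frac{\delta_j}{\rho(q-1)}+\varepsilon.$$
Iterating from $j=k$ to $r-1$,
$$\frac mt-J(k)\le(1+t)^{-c}\Big(\frac mt-J(r)\Big)+\frac m{\rho(q-1)}+o(m).\tag{5}$$

*Step 4 (Recursion across files).* Let $h_\ell=H_\ell(Y\mid X^{(<\ell)})$ and $h_{L+1}=0$. Lemma 1 gives $h_\ell\ge km-\varepsilon+J(k)$ and $J(r)\ge\rho h_{\ell+1}$. With $\chi_\ell=km/(1-\rho)-h_\ell$, inequality (5) yields
$$\chi_\ell\le\sigma\chi_{\ell+1}+\frac m{\rho(q-1)}+o(m).$$
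Iterate, and use $\sigma\le\rho$ and $D\ge h_1$. ∎

**Corollary 7 (Linear capacity and separation).** Under Assumption 1:

- (i) $d_{\rm Gr}^{\rm lin}\to\mathsf d(\sigma)$ as $q\to\infty$.
- (ii) For any fixed $q$, if $k\to\infty$ and $r/k\to\beta<\infty$, then
$$\frac{d_{\rm Gr}^{\rm lin}}k\to\frac{1-\rho^L\exp\big(-L(\beta-1)(1-\rho)/\rho\big)}{1-\rho}.$$
- (iii) If $2\le k<r\le2k$, then $d_{\rm Gr}^{\rm lin}>d_{\rm sel}$ for all sufficiently large $q$.

*Proof.* Parts (i) and (ii) follow directly from Theorem 6. For (iii), $k\ge2$ gives $(1+t)^k>1+kt=1/\rho$. By convexity,
$$(1+t)^{-c}\le1-\frac ck+\frac ck(1+t)^{-k}<1-\frac{(1-\rho)c}k.$$
Thus $\sigma<\sigma_{\rm sel}$, and Theorem 3 completes the proof. ∎

### C. The Converse for Arbitrary Protocols

For nonlinear answers, the column space $E$ is not available. Instead of withholding columns, we add noise to the desired rows. The noise is drawn from the user's remaining uncertainty about an undesired row. Because it depends on the data, we need to know that the noisy rows remain nearly uniform.

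**Lemma 8 (Entropic Nikodym inequality).** Let $\mathbb K$ be a field with $\kappa$ elements, and let $Z$ be uniform on $\mathbb K^m$. Let $\Delta\in\mathbb K^m$ have any joint law with $Z$. Then
$$\frac1{\kappa-1}\sum_{s\in\mathbb K^*}H(Z+s\Delta)\ge m\log\frac{\kappa}{2\mathrm e}.$$

The proof is in Appendix C.

When $\theta=\ell$, set $U_\ell=U$ and draw the other $k$-subspaces $U_{\ell'}$ independently and uniformly. Put $Z_{\ell'}=X^{(\ell')}_{U_{\ell'}}$ for every $\ell'\in[L]$.

**Lemma 9 (The user learns almost all of an undesired row).** In the Grassmannian class under Assumption 1, suppose $1\le Lc<k$. Let $v$ be uniform in $V\setminus U$. Every admissible protocol satisfies
$$\gamma_\ell:=H_\ell(X_v^{(\ell)}\mid Y,Z_{1:L})\le\frac{11m+\varepsilon}{\rho\ln(k/(Lc))}.$$

*Proof.* Fix $\theta=\ell$, and condition throughout on $Z_{\ell'}$ for all $\ell'\ne\ell$. Write $X=X^{(\ell)}$ and $\gamma=\gamma_\ell$. Then $X$ is uniform, and $H(Y_{\mathcal T}\mid X_U)\le Lcm$.

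Draw a uniform basis $b_1,\dots,b_k$ of $U$, and let $F_i=\langle b_1,\dots,b_i\rangle$. Define
$$\phi(i)=H(X_{b_{i+1}}\mid X_{F_i},Y_{\mathcal T}),\qquad a_j=\frac1j\sum_{i=k-j}^{k-1}\phi(i)\in[0,m].$$
Fix $2\le j\le k$. Put $F=F_{k-j}$ and $\phi=\phi(k-j)$, and call the last $j$ basis vectors $u_1,\dots,u_j$. By the chain rule, $H(X_U\mid X_F,Y_{\mathcal T})=ja_j$.

Draw $\tilde X^1,\dots,\tilde X^j$ so that, given $(Y,X_U)$, these matrices and $X$ are i.i.d. Each pair $(\tilde X^p,Y)$ has the law of $(X,Y)$, and $\tilde X^p_U=X_U$. Define
$$w_p=\tilde X_v^p-X_v,\qquad \Xi_p=X_{u_p}+w_p,\qquad \Xi=(\Xi_1,\dots,\Xi_j).$$

*Step 1 (The noisy rows are nearly uniform).* Identify $\mathbb F_q^{j\times m}$ with $\mathbb F_{q^j}^m$. Each $s\in\mathbb F_{q^j}^*$ acts as an invertible $j\times j$ matrix. Applying it to $\mathbf u=(u_1,\dots,u_j)$ preserves the joint law of all the variables, because the noise $\mathbf w$ is generated without reference to the basis of $U$. Consequently, with $s$ uniform,
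$$H(\Xi\mid X_F)=\mathbb E_sH(X_{\mathbf u}+s^{-1}\mathbf w\mid X_F)\ge jm-3m.\tag{6}$$
The inequality is Lemma 8, applied for each value of the conditioning variables, together with $\log(2\mathrm e)<3$.

*Step 2 (The noise makes the full answer uncertain).* We have $H(Y\mid X_F)\ge jm-\varepsilon$ and $H(\Xi\mid X_F,Y)\ge H(\Xi\mid X,Y)=j\gamma$. Since $H(\Xi\mid X_F)\le jm$,
$$H(Y\mid X_F,\Xi)=H(Y\mid X_F)+H(\Xi\mid X_F,Y)-H(\Xi\mid X_F)\ge j\gamma-\varepsilon.\tag{7}$$

*Step 3 (The noise has little effect on a coalition).* Let $H'$ denote entropy conditioned also on $(X_F,Y_{\mathcal T})$. Fix $p$, and put $\alpha=\tilde X^p_{u_p+v}$ and $\beta=X_v$. Then $\Xi_p=\alpha-\beta$. For a cyclically adjacent pair $(z,z')=(u_i,u_{i+1})$, set
$$\xi_1=\alpha+X_z=\tilde X^p_{u_p+v+z},\qquad \xi_2=\beta+X_{z'}=X_{v+z'},\qquad \xi_3=X_{z-z'}.$$
Given $F$, each of the vectors $u_p+v+z$, $v+z'$ and $z-z'$ is uniform outside $F$. By Lemma 1(a) and the copy property, each of $\xi_1,\xi_2,\xi_3$ has $H'$-entropy $\phi$. Since $\Xi_p=\xi_1-\xi_2-\xi_3$,
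$$3\phi\ge H'(\Xi_p)+H'(\xi_1,\xi_2,\xi_3\mid\Xi_p)\ge H'(\Xi_p)+H'(X_z,X_{z'}\mid\alpha,\beta).$$

Average over the $j$ cyclic pairs, which cover each index twice. By Shearer's inequality, the average of the last term is at least
$$\frac2jH'(X_U\mid\alpha,\beta)\ge\frac2j(ja_j-2m).$$
Summing over $p$ gives $H'(\Xi)\le j(3\phi-2a_j)+4m$.

We also have $H(Y_{\mathcal T}\mid X_F)\le Lcm+jm-ja_j$. The chain identity in (7), now applied to $Y_{\mathcal T}$ and combined with (6), yields
$$H(Y_{\mathcal T}\mid X_F,\Xi)\le(Lc+7)m+3j(\phi-a_j).\tag{8}$$

*Step 4 (Sum over scales).* The variable $\Xi$ is generated without reference to $\mathcal T$, so Lemma 1(b) compares (7) and (8). Since $\phi-a_j=(j-1)(a_j-a_{j-1})$, we obtain
$$\frac{\rho\gamma}{j-1}\le\frac{(Lc+7)m+\varepsilon}{j(j-1)}+3(a_j-a_{j-1}).$$
Sum over $Lc<j\le k$. The left side is at least $\rho\gamma\ln(k/(Lc))$. The right side is at most $8m+\varepsilon+3m$. ∎

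**Theorem 10 (Cost of concealment for arbitrary protocols).** Under Assumption 1, for every $q$ and $1\le Lc<k$,
$$L\rho^{L-1}c\Big(1-\frac{11}{\rho\ln(k/(Lc))}\Big)\le d_{\rm Gr}-d_{\rm pub}\le L\rho^{L-1}c.$$

*Proof.* The upper bound follows from Theorem 4, because
$$\mathsf d(\sigma)-\mathsf d(\rho)=\frac{k\rho^L}{1-\rho}\big(1-(1+t)^{-Lc}\big)\le L\rho^{L-1}c.$$

For the lower bound, we keep a term that the usual peeling argument discards. Put $Z=Z_{1:L}$ and $\mu_\ell=H_\ell(Y\mid Y_{\mathcal T},Z)$. Lemma 1 gives
$$H_\ell(Y\mid Z_{<\ell})\ge km-\varepsilon+\mu_\ell+H(Y_{\mathcal T}\mid Z_{\le\ell}).$$
For $\ell<L$, the last term is at least $\rho H_{\ell+1}(Y\mid Z_{\le\ell})$. Therefore
$$D\ge m\,d_{\rm pub}+\sum_{\ell=1}^L\rho^{\ell-1}\mu_\ell+\rho^{L-1}H(Y_{\mathcal T}\mid Z)-o(m).\tag{9}$$

Given $Z$, the files have total entropy $Lcm$, and they determine $Y_{\mathcal T}$. Subadditivity over a random basis of a complement of $U_\ell$ gives
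$$H(X^{(\ell)}\mid Y_{\mathcal T},Z)\le\mu_\ell+H_\ell(X^{(\ell)}\mid Y,Z)\le\mu_\ell+c\gamma_\ell.$$
Thus $H(Y_{\mathcal T}\mid Z)\ge Lcm-\sum_\ell(\mu_\ell+c\gamma_\ell)$. After substitution in (9), each $\mu_\ell$ has the nonnegative coefficient $\rho^{\ell-1}-\rho^{L-1}$. Drop these terms and apply Lemma 9. ∎

**Corollary 11 (A factor of $N/T$).** Under Assumption 1, fix $N$, $T$ and $L$. If $c\ge1$ and $c/k\to0$, then, uniformly in $q$,
$$\frac{d_{\rm Gr}-d_{\rm pub}}{d_{\rm sel}-d_{\rm pub}}\to\frac NT.$$

*Proof.* Theorem 3 gives $d_{\rm sel}-d_{\rm pub}=(1+o(1))L\rho^Lc$. Compare this with Theorem 10. ∎

## V. Discussion

### A. Examples

The table gives the download per column for $N=2$ and $T=1$. The last column is the cost of retrieving the whole join.

| $(L,k,r)$ | Published | Selector | Grassmannian (linear, $q\to\infty$) | Join |
|---|---|---|---|---|
| $(1,2,3)$ | $2$ | $5/2$ | $8/3$ | $3$ |
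| $(1,2,4)$ | $2$ | $3$ | $28/9$ | $4$ |
| $(1,10,11)$ | $10$ | $21/2$ | $120/11$ | $11$ |
| $(2,2,3)$ | $3$ | $55/16$ | $32/9$ | $9/2$ |

### B. Extensions and Open Problems

**Remark 1 (Correlated libraries).** Let the innovation law have full support, and require exact correctness. Suppose each answer length is fixed by its query, and count the download as the expected number of transmitted symbols. Then Theorems 6 and 10 hold unchanged.

To see this, note that every library is compatible with every operand, and that the queries are independent of the library given $\mathbf A$. So (1) again makes coalition queries independent of $(\mathbf A,\theta)$. The protocol therefore stays admissible when the innovations are replaced by uniform ones. Its expected length is unchanged, and it bounds the sum $\sum_sH_1(Y_s)$ in Lemma 1(d). The protocol of Theorem 4 has zero error and fixed answer lengths.

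We claim no converse for nonuniform innovations with vanishing error. In that setting the servers can compress their answers, and they may be able to estimate the row space from the library.

The error term in Theorem 10 decays only logarithmically, so the nonlinear separation is established only for very large $k/c$. We do not know whether nonlinear protocols can beat $\mathsf d(\sigma)$ at leading order when $r/k$ is fixed. Our construction also needs $m$ to be very large compared with $r$, so it does not cover a join of dimension proportional to $m$.

## VI. Conclusion

When the operand is hidden from $T$ servers, its rank and the dimension of the join do not determine the download. For uniform libraries, we found the large-field linear optimum for arbitrary row spaces. At small relative codimension, even nonlinear protocols pay asymptotically $N/T$ times as much extra download to conceal an arbitrary row space as to conceal a coordinate selection.

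## Appendix A. Proof of Lemma 2

We use repeatedly that finitely many nonempty Zariski-open subsets of an affine space, or of a Grassmannian, over $\bar{\mathbb F}$ have a common point. Taking direct sums of copies of a template preserves alignment and the ratio $\iota/n$. So we may assume that $N-T$ divides $kn$.

**Step 1 (Remove redundant answers).** Fix $U$. By (A1) and (A2), the map $(\Phi,\Psi)$ has rank $kn+\iota$. By selecting basis vectors, choose subspaces $\Sigma_1,\dots,\Sigma_N\subseteq\Sigma$ of total dimension $kn+\iota$ such that this map is injective on their product.

Take $N$ copies of the template. Align them as $N$ independent instances, in which copy $\lambda$ of server $s$ plays the role of server $\lambda$ in instance $\lambda-s\bmod N$. The new map $(\Phi,\Psi)$ is injective when every server is restricted to the same subspace $\bigoplus_\lambda\Sigma_\lambda$.

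Rename the enlarged template and its parameters, and put $d_1=(kn+\iota)/N$. For each $U$, consider two conditions on a $d_1$-dimensional subspace $\Sigma'\subseteq\Sigma$:

- $(\Phi,\Psi)$ is injective on $(\Sigma')^N$.
- The map $\Sigma'\to(V/U)\otimes\mathcal E$ has rank $\iota/T$.

Both are open. We have just shown that the first can be met. The second can be met because $t\iota\le n$ is equivalent to $d_1\ge\iota/T$. The class is finite, so one $\Sigma'$ works for every $U$. Replace $\Sigma$ by it.

Now $\mathcal K=\ker\Psi$ has dimension $kn$, and $\Phi$ maps it isomorphically onto $U\otimes\bar{\mathbb F}^n$. Since $R$ is spread, $\Psi$ has rank $\iota$ on $\Sigma^{\mathcal T}$ whenever $|\mathcal T|=T$.

**Step 2 (Add empty slots).** Put $d=kn/(N-T)$ and $d_0=d-d_1$. Then
$$\dim(\mathcal K\cap\Sigma^{\mathcal T})=Td_1-\iota=(N-T)d_0,\qquad \frac{d_0}d=\rho\Big(1-\frac{t\iota}n\Big).\tag{10}$$
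Let $\hat\Sigma=\Sigma\oplus\Sigma_0$ with $\dim\Sigma_0=d_0$, and extend $\partial$ by zero on $\Sigma_0$.

Choose a generic linear map $\mathcal K\to\Sigma_0^N$. By (10), for every $T$-set $\mathcal T$, its components outside $\mathcal T$ are jointly injective on $\mathcal K\cap\Sigma^{\mathcal T}$. Its graph $\hat{\mathcal K}\subseteq\hat\Sigma^N$ is therefore spread.

**Step 3 (The protocol).** All objects chosen so far are defined over one finite field $\mathbb K_0$. Put $n_L=nd^{L-1}$. Take the smallest extension $\mathbb K$ of $\mathbb K_0$ with $n_L[\mathbb K:\mathbb F_q]\ge m$, and work over $\mathbb K$.

Pad $X^{(\ell)}$ with $O(1)$ zero columns, and group the columns to form an $r\times n_L$ matrix over $\mathbb K$. Grouping commutes with row operations over $\mathbb F_q$. Regard this matrix as a linear functional on $V\otimes W_L$, where $W_L=\mathbb K^n\otimes\hat\Sigma^{\otimes(L-1)}$.

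Let $\mathcal E_\ell$ be $\hat\Sigma^{\otimes L}$ with its $\ell$th factor replaced by $\mathcal E$. Let $\partial_\ell:\hat\Sigma^{\otimes L}\to V\otimes\mathcal E_\ell$ apply $\partial$ to that factor. Server $s$ receives linear maps $P_{s,\ell}:\mathcal E_\ell\to W_L$ and returns the functional
$$\sum_{\ell=1}^LX^{(\ell)}\circ(1\otimes P_{s,\ell})\circ\partial_\ell$$
on $\hat\Sigma^{\otimes L}$. This functional vanishes on $\Sigma_0^{\otimes L}$, so $d^L-d_0^L$ symbols of $\mathbb K$ describe it. The total download per padded column is
$$\frac{N(d^L-d_0^L)}{n_L}=\mathsf d(d_0/d).$$
By (10), this is the claimed value.

**Step 4 (Privacy and security).** Attach the server index to the $\theta$th tensor factor. Define $R_\ell\subseteq\mathcal E_\ell^N$ by placing $R$ in that factor if $\ell=\theta$, and $\hat{\mathcal K}$ if $\ell\ne\theta$. The other factors are left whole. Every $R_\ell$ is spread.

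The user draws the maps $P_\ell=(P_{s,\ell})_s:\mathcal E_\ell^N\to W_L$ independently, each uniformly among the maps vanishing on $R_\ell$. Since $\mathcal E_\ell^{\mathcal T}$ embeds in $\mathcal E_\ell^N/R_\ell$, any $T$ servers see independent uniform maps. Their queries are thus independent of $(\mathbf A,\theta,\mathbf B^{(1:L)})$, which proves (1).

**Step 5 (Decoding).** Evaluate the joint answer on $\hat{\mathcal K}\otimes\hat\Sigma^{\otimes(L-1)}$, with $\hat{\mathcal K}$ in position $\theta$. For $\ell\ne\theta$, the map $\partial_\ell$ sends this space into $V\otimes R_\ell$, so file $\ell$ contributes zero.

The map $(1\otimes P_\theta)\partial_\theta$ sends the space into $U\otimes W_L$. Both spaces have dimension $kn_L$. The determinant of this map is a polynomial of degree at most $kn_L$ in $P_\theta$, and it is nonzero at $P_\theta=P\otimes1$. By the Schwartz–Zippel lemma, the user recovers $X_U^{(\theta)}$ except with probability at most $kn_L/|\mathbb K|$, which tends to zero. ∎

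## Appendix B. Proof of Theorem 4

Choose spaces $M_0,\dots,M_r$ with $\dim M_j=\mu t^j$, where $\mu>0$ makes every dimension an integer multiple of $kN$. Put $M_{-1}=0$, and define
$$\Sigma=\bigoplus_{j=0}^{r-1}\Lambda^{j+1}V\otimes M_j,\qquad \mathcal E=\bigoplus_{j=0}^r\Lambda^jV\otimes M_j.$$
The template acts as the identity on $M_j$, and on the exterior power by
$$\partial(v_0\wedge\dots\wedge v_j)=\sum_{i=0}^j(-1)^iv_i\otimes(v_0\wedge\dots\wedge\widehat{v_i}\wedge\dots\wedge v_j).$$
This map is injective in every characteristic, since the images of distinct basis wedges are nonzero and have disjoint supports.

**Step 1 (Decomposition).** Write $V=U\oplus V'$. For $-1\le i\le c$, let $Z_i=\bigoplus_{a=0}^k\Lambda^aU\otimes M_{i+a}$. For $i\ge0$, its dimension is $z_i=\mu t^i(1+t)^k$. We have
$$\Sigma=\bigoplus_{i=0}^c\Lambda^iV'\otimes Z_{i-1},\qquad \mathcal E=\bigoplus_{i=0}^c\Lambda^iV'\otimes Z_i.$$
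On the $i$th summand,
$$\partial(\omega\otimes z)=\partial'\omega\otimes z+(-1)^i\omega\otimes\partial_Uz.\tag{11}$$
Here $\partial'$ and $\partial_U:Z_{i-1}\to U\otimes Z_i$ are the corresponding maps for $V'$ and $U$. Both are zero in exterior degree zero.

**Step 2 (One server covers enough columns).** We claim that for $0\le i\le c$ there is a map $g:Z_i\to\bar{\mathbb F}^{\rho z_i}$ such that $(1\otimes g)\partial_U$ is onto $U\otimes\bar{\mathbb F}^{\rho z_i}$.

Fix $0\le a<k$. Let $e_1,\dots,e_k$ be a basis of $U$, with basis wedges $e_J$, and let $f_1,\dots,f_k$ be a basis of $\bar{\mathbb F}^k$. Define a map $\Lambda^aU\otimes\bar{\mathbb F}^k\to\Lambda^{a+1}U$ by
$$e_J\otimes f_y\mapsto\begin{cases}\lambda_{J,y}\,e_{J\cup\{y\}},&y\notin J,\\0,&y\in J.\end{cases}$$
Composing with $\partial_U$ gives a square map $\Lambda^{a+1}U\otimes\bar{\mathbb F}^k\to U\otimes\Lambda^{a+1}U$. It is block diagonal, with two kinds of blocks:

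- For $y\in J$, it sends $e_J\otimes f_y$ to $\pm\lambda_{J\setminus y,y}\,e_y\otimes e_J$.
- For $|J|=a+2$ and $y\in J$, it sends $e_{J\setminus y}\otimes f_y$ to $\sum_{x\in J\setminus y}\pm\lambda_{J\setminus\{x,y\},y}\,e_x\otimes e_{J\setminus x}$.

A block of the second kind has size at least two, a zero diagonal, and distinct indeterminates elsewhere. Its determinant is a nonzero polynomial. So the square map is invertible for generic $\lambda$.

Split each $M_{i+a}$ into copies of $\bar{\mathbb F}^k$ and take the direct sum of these maps, using zero on the summand $a=k$. The number of columns covered is
$$\frac1k\sum_{a=0}^{k-1}\binom k{a+1}\mu t^{i+a}=z_i\,\frac{1-(1+t)^{-k}}{kt}\ge z_i\,\frac{1-\rho}{kt}=\rho z_i.$$
Projecting onto $\rho z_i$ coordinates proves the claim.

**Step 3 (Alignment).** Let $\hat Z_i=\bar{\mathbb F}^{Tz_i}$ for $i\ge 0$. Set $\hat Z_{-1}=0$ and $g_{-1}=0$. We seek maps $g_i:Z_i^N\to\hat Z_i$, for $0\le i\le c$, with two properties:

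- Each $g_i$ is bijective on any $T$ components.
- Each map $\big(g_{i-1},(1\otimes g_i)\partial_U\big):Z_{i-1}^N\to\hat Z_{i-1}\oplus(U\otimes\hat Z_i)$ is onto.

These are open conditions, so it suffices to meet them one at a time. A Vandermonde matrix tensored with the identity meets the first.

For the second, fix $i$ and apply Step 2 at each server, using $N$ disjoint coordinate blocks of $\hat Z_i$. Then $(1\otimes g_i)\partial_U$ is onto, which settles $i=0$. For $i\ge1$, its kernel has dimension $Nz_{i-1}-kTz_i=Tz_{i-1}$. Choose $g_{i-1}$ to be bijective on that kernel.

Now take $P=\bigoplus_i1\otimes g_i$, with target $\bigoplus_i\Lambda^iV'\otimes\hat Z_i$, and let $R=\ker P$. By the first property, $P$ is onto and $R$ is spread.

By (11), $\Psi$ acts on the $i$th summand as $\partial'\otimes g_{i-1}$. Its kernel is therefore $\bigoplus_i\Lambda^iV'\otimes\ker g_{i-1}$. On this kernel only the second term of (11) contributes to $\Phi$, so the second property gives (A1). Counting dimensions gives (A2), with
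$$n=T\sum_{i=0}^c\binom ciz_i=Tz_0(1+t)^c,\qquad \iota=T\sum_{i=1}^c\binom ciz_{i-1}=\frac nt\big(1-(1+t)^{-c}\big).$$
Lemma 2 now gives the cost $\mathsf d(\sigma)$.

**Step 4 (Zero error).** For this template, $n=T\dim\mathcal E$ and $R=\ker P$. Both facts persist through Appendix A, where also $\dim\hat{\mathcal K}=(N-T)d$. Hence
$$\dim(\mathcal E_\ell^N/R_\ell)=T\dim\mathcal E_\ell=\dim W_L\qquad\text{for every }\ell.$$
Draw each $P_\ell$ uniformly among the isomorphisms $\mathcal E_\ell^N/R_\ell\to W_L$. Any $T$ servers then see independent uniform isomorphisms, whatever the demand. The map $P_\theta$ differs from $P\otimes1$ by an automorphism of $W_L$, so decoding always succeeds. ∎

## Appendix C. Proof of Lemma 8

We use three facts from [11].

- The multiplicities of a nonzero polynomial of degree $b$ at the points of $\mathbb K^n$ sum to at most $b\kappa^{n-1}$.
- A Hasse derivative of order $i$ lowers a multiplicity by at most $i$.
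- Restriction to a line does not lower a multiplicity.

Let $\mathcal S\subseteq\mathbb K^*$ have size $M\ge1$, and let $h=\max_{s\in\mathcal S}H(Z+s\Delta)$. We first show that $h\ge m\log(M/2)$.

Fix $\eta>0$. Take $\nu$ independent copies of $(Z,\Delta)$, and put $n=m\nu$. For large $\nu$, the union of the typical sets of the variables $Z+s\Delta$ is a set $\mathcal A\subseteq\mathbb K^n$ of size at most $Mq^{\nu(h+\eta)}$. It contains all $M$ resulting sequences with probability at least $1-1/\kappa$. So, for at least $(\kappa-1)\kappa^{n-1}$ points $z$, there is a $\delta$ with $z+s\delta\in\mathcal A$ for every $s\in\mathcal S$.

Suppose $|\mathcal A|<(M/2)^n$. For a sufficiently large integer $p$,
$$|\mathcal A|\binom{2p+n-1}n<\binom{Mp+n-1}n.$$
Hence some nonzero polynomial of degree less than $Mp$ vanishes with multiplicity at least $2p$ on $\mathcal A$.

Take any of its Hasse derivatives of order less than $p$, and restrict it to $s\mapsto z+s\delta$. The restriction has $M$ zeros of multiplicity at least $p$ and degree less than $Mp$, so it is identically zero. The original polynomial therefore has multiplicity at least $p$ at each such $z$. Its multiplicities sum to at least $p(\kappa-1)\kappa^{n-1}\ge Mp\,\kappa^{n-1}$, which contradicts the first fact.

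Thus $|\mathcal A|\ge(M/2)^n$. Letting $\nu\to\infty$ and then $\eta\to0$ gives $h\ge m\log(M/2)$.

It follows that the $M$th smallest of the entropies $H(Z+s\Delta)$ is at least $m\log(M/2)$. Average over $1\le M<\kappa$, and use $(\kappa-1)!\ge(\kappa/\mathrm e)^{\kappa-1}$. ∎
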